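# The Exact Asymptotic Price of Learning the Prior in Metadata-based Multi-Task Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing many related bandit tasks pays extra regret because it must learn the task distribution. We determine this price for Gaussian bandits under the linear mixed model of Wan, Ge and Song, with fixed dimensions, bounded i.i.d. nondegenerate features and known variance components. The benchmark is the Bayes-optimal policy that knows the regression coefficient. Regret is averaged over that coefficient with any continuous, compactly supported density.

For $N$ sequential tasks of $T$ rounds each, the smallest achievable multi-task regret is $(\kappa+o(1))\log N$ as $N$ and $T$ grow at arbitrary relative rates. The constant $\kappa$ is explicit and does not depend on $T$. For concurrent tasks, the optimum converges to $\kappa$ itself when $N$ is at most a small power of $T$.

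## 1 Introduction

In the metadata-based multi-task bandit problem of Wan, Ge and Song [17], an agent solves $N$ tasks, each with $K$ arms and $T$ rounds. Static features predict the mean rewards of a task through an unknown coefficient $\theta\in\mathbb R^d$, and a random effect accounts for the rest. An oracle that knows $\theta$ starts every task with the correct prior. The *multi-task regret* is the amount by which the agent's Bayes regret exceeds the oracle's.

For a modified Thompson sampling (TS) algorithm, [17] bounds this quantity by $\tilde O(\sqrt{NdTK}+NK)$. Related analyses also charge at least order $\sqrt{NT}$ for learning the prior [3, 4, 8, 9, 15]. These are upper bounds, and they leave the basic question open: *how much does it really cost not to know the task distribution?*

The price is a small difference between two large quantities. Each task has optimal Bayes regret of order $\log^2T$ [10], whereas the price paid in task $i$ turns out to be about $\kappa/i$. Even a single-task analysis with error $o(1)$ is insufficient, because that error is multiplied by $N$. For the same reason, forced exploration in every task is unaffordable when $N$ is unrestricted.

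**Contribution.** We work under the assumptions of Section 5, with regret averaged over $\theta$.

First, we show that the optimal sequential multi-task regret is $(\kappa+o(1))\log N$ as $\min(N,T)\to\infty$. With noise variance $\sigma^2$ and random-effect covariance $\sigma_1^2I$,
$$\kappa=d\cdot\frac{\sigma^2}{\sigma_1^2}\cdot(\text{a weighted average of the reward gaps}).$$
The lower bound covers all algorithms. The upper bound uses no forced exploration.

Second, we show that concurrency removes the factor $\log N$ and leaves the same constant, provided $N\le T^\alpha$ for some $\alpha>0$.

Third, we show that drawing $\theta$ from its posterior and then planning optimally costs exactly twice the optimum, asymptotically. We also compute the limiting per-task cost of ignoring the metadata.

## 2 Related Work

The closest work is [17], whose prior alignment argument builds on Bastani et al. [3]. Square-root bounds on the cost of learning a prior also appear in [9, 15]. The analyses in [4, 8] bound the total Bayes regret and attribute a term $\tilde O(\sqrt{NT})$ to the hyper-parameter. Hong et al. [8] point out the absence of a matching lower bound. Simchowitz et al. [16] bound the effect of a prior error $\epsilon$ in total variation by $\tilde O(T^2\epsilon)$. In contrast, we show that in our model the averaged effect on the optimal policy is quadratic in the error, with a coefficient that converges as $T$ grows.

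For a single task, Lai [10] found the leading $\log^2T$ term of the optimal Bayes regret, and [1] gives finite-time bounds of that order. The leading term is linear in the prior, so it cancels from the multi-task regret. Zhu et al. [18] show that prior diffuseness enters a linear-bandit regret bound additively. We need the entire nonlinear dependence on the prior, up to a vanishing error.

Finally, Theorem 1 is a bandit counterpart of the $(d/2)\log N$ law for logarithmic loss [6], which Baxter [5] applied to learning to learn. Our proofs borrow change of measure [11], successive elimination [7] and the replay of stored samples [2]. The reduction of a sequential problem to one-sided tests follows an idea of Lorden [14].

## 3 Metadata-based Multi-task MAB

Task $i$ has metadata $x_i$, a feature matrix $\Phi_i=\Phi(x_i)\in\mathbb R^{K\times d}$ and mean reward vector
$$r_i=\Phi_i\theta+\delta_i,\qquad \delta_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Sigma).$$
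The random effects are independent of the metadata. Pulling arm $a$ returns $r_{i,a}$ plus independent $\mathcal N(0,\sigma^2)$ noise. In the *sequential* setting, each task ends before the next begins. In the *concurrent* setting, each of the $T$ rounds consists of one pull in every task.

For $r\in\mathbb R^K$, let $r^*=\max_ar_a$ and $\Delta_a=r^*-r_a$. We write $|\cdot|$ for the Euclidean norm and $\langle f,p\rangle=\int fp$. If a single-task policy has expected regret $R(r)$ on instance $r$, its Bayes regret under a prior density $p$ is $\langle R,p\rangle$. Let $V_T(p)$ be the minimum over policies with horizon $T$. The functional $V_T$ is concave, monotone and positively homogeneous.

Let $p_\mu$ be the density of $\mathcal N(\mu,\Sigma)$. Let $\mathrm{Opt}(\mu)$ be the optimal policy for $p_\mu$ given by backward induction, with ties broken by index. If $A_{i,t}$ denotes the agent's action, we define
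$$e_i(\theta)=\mathbb E_\theta\Big[\sum_{t=1}^T(r_i^*-r_{i,A_{i,t}})-V_T(p_{\Phi_i\theta})\Big],\qquad MTR(N,T)=\sum_{i=1}^N\int e_i(\theta)\,w(\theta)\,d\theta ,$$
where $w$ is a probability density. Tasks are independent given $\theta$, so $e_i(\theta)\ge0$.

The benchmark in [17] is oracle-TS. Ours is at least as strong, so our upper bounds also hold for the $w$-average of their multi-task regret. We write $MTR^*(N,T)$ for the infimum over all algorithms, including those that know $w$.

## 4 Algorithm

In the algorithms and proofs we rescale so that $\sigma=1$. Suppose task $j$ has produced a diagonal matrix $\mathsf N_j$ of pull counts and a vector $\bar X_j$ of sample means, with zeros for unpulled arms. Put
$$W_j=\Sigma^{-1}(\Sigma^{-1}+\mathsf N_j)^{-1}\mathsf N_j,\qquad P=I+\sum_j\Phi_j^TW_j\Phi_j,\qquad \hat\theta=P^{-1}\sum_j\Phi_j^TW_j\bar X_j. \tag{1}$$
Then $\mathcal N(\hat\theta,P^{-1})$ is the posterior of $\theta$ under a standard normal working prior. Fix a temperature $\eta>0$. Let $\Pi$ be the projection onto the ball of radius $C_2+1$, with $C_2$ as in Assumption 3.

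**Algorithm 1 (sequential setting).** For $i=1,\dots,N$:

1. Compute (1) from tasks $1,\dots,i-1$, and draw $\tilde\theta_i\sim\mathcal N(\hat\theta,\eta^2P^{-1})$.
2. Run $\mathrm{Opt}(\Phi_i\Pi\tilde\theta_i)$ on task $i$.

The concurrent version starts with a *screening rule*. All arms are initially active. In pass $n=1,2,\dots$, the rule pulls each active arm once. It then deactivates every arm whose sample mean is more than $\sqrt{(\log T)/n}$ below the largest active one.

**Algorithm 2 (concurrent setting).** In every task $i$:

1. Follow the screening rule for the first $L=\lceil\sqrt{\log T}\rceil$ pulls.
2. Compute (1) from the screening data of the other tasks, and draw $\tilde\theta_i\sim\mathcal N(\hat\theta,\eta^2P^{-1})$.
3. Simulate $\mathrm{Opt}(\Phi_i\Pi\tilde\theta_i)$ from its first step until the task ends. Serve each request with the earliest unused screening sample of that arm. Make a real pull only when none remains.

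## 5 Regret Analysis

The integers $K\ge2$ and $d$ are fixed, as are the objects in the following assumptions.

**Assumption 1.** The $x_i$ are i.i.d., $\|\Phi_i\|\le C_1$, and $\mathbb E[\Phi_i^T\Phi_i]$ is positive definite.

**Assumption 2.** The variance $\sigma^2>0$ and the positive definite matrix $\Sigma$ are known.

**Assumption 3.** The density $w$ is continuous. Its support is a compact subset of $\{|\theta|<C_2\}$ for a known $C_2$.

Define
$$G=\mathbb E[\Phi^T\Sigma^{-1}\Phi],\qquad H(\theta)=\sigma^2\,\mathbb E_\theta\big[\Phi^T\Sigma^{-1}\mathrm{diag}(\Delta_1,\dots,\Delta_K)\Sigma^{-1}\Phi\big],$$
$$\kappa=\int\mathrm{tr}\big(G^{-1}H(\theta)\big)\,w(\theta)\,d\theta>0 .$$

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) In the sequential setting, $MTR^*(N,T)=(\kappa+o(1))\log N$ as $\min(N,T)\to\infty$.*

*(ii) There is $\alpha>0$ such that, in the concurrent setting, $MTR^*(N,T)\to\kappa$ as $N\to\infty$ with $N\le T^\alpha$.*

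**Theorem 2.** *Suppose Assumptions 1–3 hold, and fix $\eta>0$. In the respective limits of Theorem 1, Algorithm 1 satisfies $MTR/\log N\to(1+\eta^2)\kappa$ and Algorithm 2 satisfies $MTR\to(1+\eta^2)\kappa$. Moreover, there are $C$ and $T_0$ such that Algorithm 1 satisfies $MTR(N,T)\le C\log(2N)$ for all $N\ge1$ and $T\ge T_0$.*

The choice $\eta=1$ is posterior sampling of the hyper-parameter, and it doubles the price. For $\Sigma=\sigma_1^2I$, let $\phi_a^T$ be row $a$ of $\Phi$. Then
$$\kappa=\frac{\sigma^2}{\sigma_1^2}\sum_a\mathbb E\big[\Delta_a\,\phi_a^T(\mathbb E\,\Phi^T\Phi)^{-1}\phi_a\big],\qquad\theta\sim w.$$
The weights on the gaps have total expectation $d$, which gives the formula in the introduction.

The proofs start from a single-task expansion. Let $\mathcal P_B$ be the class of positive, locally Lipschitz probability densities on $\mathbb R^K$ satisfying
$$|\nabla\log p(r)|\le B(1+|r|)\ \text{ a.e.},\qquad\int e^{|r|/B}p\le2.$$
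Let $r^a$ be $r$ with coordinate $a$ raised to $r^*$, and define
$$\lambda_a(r)=\log\frac{p(r^a)}{p(r)},\qquad \Psi(p)=\sum_a\int\frac{2\sigma^2}{\Delta_a}\,\lambda_a(r)\,p(r)\,dr .$$
Here and below, terms with $\Delta_a=0$ are zero.

**Theorem 3.** *There are functions $\Lambda_T\ge0$ on $\mathbb R^K$, depending only on $K$, $\sigma$ and $T$, such that for every $B$, uniformly over $p\in\mathcal P_B$,*
$$V_T(p)=\langle\Lambda_T,p\rangle+\Psi(p)+O\big((\log T)^{-1/9}\big).$$

Thus everything that grows with $T$ is linear in the prior. One consequence concerns baselines such as individual-TS and meta-TS in [17].

**Proposition 1.** *Suppose Assumptions 1–2 hold, and fix $\theta$. Among algorithms that never use the metadata but may know $\theta$, the minimum of $N^{-1}\sum_ie_i(\theta)$ converges as $T\to\infty$, uniformly in $N$, to*
$$\sum_a\mathbb E_\theta\Big[\frac{2\sigma^2}{\Delta_a}\,\mathrm{KL}\big(\mathbb P_{x\mid r}\,\|\,\mathbb P_{x\mid r^a}\big)\Big].$$
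*This limit is positive unless $\Phi\theta$ is almost surely constant.*

## 6 Discussion

Our results are information-theoretic. The policy $\mathrm{Opt}$ requires dynamic programming, and the convergence in $T$ that we prove is slow. Unlike the bound of [17], Theorems 1 and 2 average over $\theta$, and the proofs need this averaging. We do not determine the constant for TS itself, or the concurrent price when $N>T^\alpha$.

## A Main Proof

Write $\ell=\log T$ and $n_1=\lceil\ell^9\rceil$, and take $T$ large. Positive constants $c,C$ may change between occurrences and never depend on $N$ or $T$.

Within a task, the $j$th pull of arm $a$ reveals entry $X_{a,j}$ of a pre-drawn table. Let $\bar X_a(n)$ be the mean of the first $n$ entries for arm $a$. Let $R_\nu$ be the regret function of $\mathrm{Opt}(\nu)$, and put
$$\tilde V_T(p)=V_T(p)-\langle\Lambda_T,p\rangle,\qquad D_T(\mu,\nu)=\langle R_\nu,p_\mu\rangle-V_T(p_\mu)\ge0 .$$

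We first state five lemmas, which are proved in Appendix B. The first identifies pulls that an optimal policy almost never skips.

**Lemma 1 (Unavoidable pulls).** *Let $r\sim p\in\mathcal P_B$, and let $N_a$ be the final pull counts of an optimal policy for $p$. For $0\le t\le2\ell$, set*
$$\mathcal A_a(t)=\{\Delta_a>0,\ N_a\le n_1,\ N_a(r^*-\bar X_a(N_a))^2\le t\},$$
*where the last condition is void if $N_a=0$. For $\rho\ge1$,*
$$\mathbb P(\mathcal A_a(t),\,|r|\le\rho)\le C\ell^{20}T^{-1}e^{t/2+C\rho^2}.$$
*Also, the best arm is pulled at most $n_1$ times with probability $O(\ell^2T^{-1/2})$.*

The derivative of $\Psi$ at $p$ in the direction $p\gamma$ is the linear functional
$$\Psi'_p(\gamma)=\sum_a\int\frac2{\Delta_a}\big[\gamma(r)\lambda_a(r)+\gamma(r^a)-\gamma(r)\big]p(r)\,dr .$$
Note that $\Psi'_p(1)=\Psi(p)$. Let $\psi(x)=e^{-x}-1+x$.

**Lemma 2 (Tangent of $\Psi$).** *Let $p$ be Gaussian. Suppose $\gamma$ and $\nabla\gamma$ grow at most exponentially and $1+s\gamma\ge1/2$. Then*
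$$0\le\Psi(p)+s\Psi'_p(\gamma)-\Psi(p(1+s\gamma))\le4s^2\sum_a\int\Delta_a\sup_{[r,r^a]}|\nabla\gamma|^2\,p .$$
*Moreover,*
$$D(\mu,\nu):=\Psi'_{p_\nu}(p_\mu/p_\nu)-\Psi(p_\mu)=\sum_a\int\frac2{\Delta_a}\,\psi\big(\Delta_a[\Sigma^{-1}(\nu-\mu)]_a\big)\,p_\mu . \tag{2}$$

Since $\psi(x)=x^2/2+O(|x|^3e^{|x|})$, equation (2) gives, for bounded $\theta$ and $h$,
$$\mathbb E_xD(\Phi\theta,\Phi(\theta+h))=h^TH(\theta)h+O(|h|^3). \tag{3}$$
The same holds with the two arguments exchanged, because $H$ is Lipschitz.

**Lemma 3 (Regret profile of the optimal policy).** *Fix $c_0\ge1$. As $T\to\infty$, uniformly over $|\nu|\le c_0$ and functions $\gamma$ with $|\gamma|+|\nabla\gamma|\le c_0e^{c_0|r|}$,*
$$\langle R_\nu-\Lambda_T,\,p_\nu\gamma\rangle=\Psi'_{p_\nu}(\gamma)+o(1).$$
*In particular, $D_T\to D$ uniformly on bounded sets.*

The next lemma turns this additive error into a relative error. It is the reason that $N$ can be arbitrarily large compared with $T$.

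**Lemma 4 (Averaged cost of a wrong prior).** *Let $w\ge0$ be smooth and compactly supported. Put $\bar H=\int Hw$ and*
$$F_T(h)=\int\mathbb E_xD_T(\Phi\theta,\Phi(\theta+h))\,w(\theta)\,d\theta.$$
*There is a sequence $\epsilon_T\to0$ such that $|F_T(h)-h^T\bar Hh|\le(\epsilon_T+C|h|)|h|^2$ for all $|h|\le1$.*

**Lemma 5 (Law of the sampled coefficient).** *In either algorithm, suppose $\tilde\theta_i$ is computed from $n\ge1$ tasks. Let $q_\theta$ be the density of $\sqrt n(\tilde\theta_i-\theta)$ under $\theta$. Uniformly over $|\theta|\le C_2$:*

*(a) $q_\theta(y)\le C(1+|y|)^{-d-4}$ for all $n$ and all $T\ge T_0$;*

*(b) for each $y$, $q_\theta(y)$ tends to the $\mathcal N(0,(1+\eta^2)G^{-1})$ density at $y$ as $\min(n,T)\to\infty$.*

We now combine these results.

*Proof of Theorem 2.* Since $e_i\ge0$, we can sandwich $w$ between smooth nonnegative functions supported in $\{|\theta|<C_2\}$. We may therefore assume that $w$ is smooth. Put
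$$E_n=\int\mathbb E_\theta D_T(\Phi_i\theta,\Phi_i\Pi\tilde\theta_i)\,w(\theta)\,d\theta .$$
By Lemma 3, $D_T$ is bounded here. By Lemma 5(a), the event $|\tilde\theta_i-\theta|>1$ then contributes $O(n^{-2})$. Off this event the projection is inactive.

Now $D_T\ge0$, and $\tilde\theta_i$ is independent of $x_i$. Hence, up to $O(1/n)$, the quantity $nE_n$ lies between
$$\int_{|y|\le\sqrt n}\inf_\theta q_\theta(y)\;nF_T(y/\sqrt n)\,dy\qquad\text{and}\qquad\int_{|y|\le\sqrt n}\sup_\theta q_\theta(y)\;nF_T(y/\sqrt n)\,dy .$$
Lemmas 4 and 5 and dominated convergence give
$$nE_n\le C\ \text{ for }T\ge T_0,\qquad nE_n\to(1+\eta^2)\kappa\ \text{ as }\min(n,T)\to\infty. \tag{4}$$
For Algorithm 1, $MTR=O(1)+\sum_{n=1}^{N-1}E_n$. Both claims about it follow from (4).

For Algorithm 2, fix a task and condition on $\nu=\Phi_i\Pi\tilde\theta_i$ and $\mu=\Phi_i\theta$. Let $m_a$ be the screening counts. Let $N_a$ be the counts of $\mathrm{Opt}(\nu)$ run on the same table. The actual counts sum to $T$ and are at most $\max(N_a,m_a)$. They therefore equal $(N_a)$ unless the event $\mathcal U=\{N_a<m_a\text{ for some }a\}$ occurs. On $\mathcal U$, the two count vectors differ by at most $2L$ in $\ell_1$ norm.

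First let $r\sim p_\nu$. Outside an event of probability $2KLT^{-1/800}$, we have $|\bar X_a(n)-r_a|\le0.05\sqrt{\ell/n}$ for all $a$ and $n\le L$. Then the best arm stays active. A suboptimal arm with $N_a<m_a$ either has $N_a=0$ or survived pass $N_a$, so $\mathcal A_a(1.2\ell)$ holds. Apply Lemma 1 with $\rho=c\sqrt\ell$ for small $c$, together with the Gaussian tail bound for $|r|$. This gives $\mathbb P(\mathcal U)\le T^{-c'}$ for some $c'>0$.

The integral $\int|r|^2p_\mu^2/p_\nu$ is bounded. By Cauchy–Schwarz, the two expected regrets under $p_\mu$ differ by $O(LT^{-c'/2})=O(T^{-2\alpha})$, where $\alpha=c'/5$. Thus $MTR=NE_{N-1}+O(NT^{-2\alpha})$, and (4) applies. ∎

*Proof of Theorem 1.* Letting $\eta\downarrow0$ in Theorem 2 gives the upper bounds. For the lower bounds, let $n=i-1$ in the sequential setting and $n=N-1$ in the concurrent setting. Since $e_i\ge0$, it suffices to show that, uniformly over algorithms,
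$$\liminf_{\min(n,T)\to\infty}n\int e_i\,w\ \ge\ \kappa. \tag{5}$$

**Reduction to one task.** Reveal all metadata and the vectors $r_j$ of the $n$ other available tasks. Put $G_n=\sum_j\Phi_j^T\Sigma^{-1}\Phi_j$. Condition on the metadata, and keep only the event $\|G_n/n-G\|\le n^{-1/4}$. This event is independent of $x_i$, and its probability tends to one.

The statistic
$$z=G_n^{-1}\sum_j\Phi_j^T\Sigma^{-1}r_j\sim\mathcal N(\theta,G_n^{-1})$$
is sufficient for $\theta$. Given $z$, the algorithm therefore acts on task $i$ as a randomized single-task policy that does not depend on $\theta$. Abbreviate $p_{\Phi_i\theta}$ to $p^\theta$, and let $e(z,\theta)\ge0$ be the excess regret of this policy under $p^\theta$.

Fix $M\ge1$ and a smooth $\chi\ge0$ such that $\chi(z)\le w(z+h)$ for all $z$ and all $h$ in some neighborhood of zero. Let $k$ be the law $\mathcal N(0,G_n^{-1})$ conditioned on $|h|\le M/\sqrt n$. Let $\beta$ be the probability of this event. For large $n$, the conditional value of $\int e_iw$ is at least
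$$\beta\int\chi(z)\int e(z,z+h)\,k(dh)\,dz\ \ge\ \beta\int\chi(z)\Big[\tilde V_T(\bar p^z)-\int\tilde V_T(p^{z+h})\,k(dh)\Big]dz, \tag{6}$$
where $\bar p^z=\int p^{z+h}k(dh)$. The terms involving $\Lambda_T$ cancel. Constants below may depend on $M$ and $\chi$.

**First term of (6).** Write $\bar p^z=p^z(1+\gamma_z/n)$. By the symmetry of $k$,
$$\gamma_z(r)=n\int\big[e^{-h^T\Phi_i^T\Sigma^{-1}\Phi_ih/2}\cosh t-1\big]k(dh),\qquad t=h^T\Phi_i^T\Sigma^{-1}(r-\Phi_iz).$$
Thus $-C\le\gamma_z\le Ce^{C|r|}$. Since $|\sinh t|\le|t|+\cosh t-1$, we also have $|\nabla\gamma_z|\le C(1+|r|+|\gamma_z|)$. For small fixed $s>0$, the densities $p^z(1+s\gamma_z)$ therefore lie in one class $\mathcal P_B$.

For $n\ge1/s$, concavity of $\tilde V_T$, Theorem 3 and Lemma 2 give
$$n\big[\tilde V_T(\bar p^z)-\tilde V_T(p^z)\big]\ge\frac{\tilde V_T(p^z(1+s\gamma_z))-\tilde V_T(p^z)}s\ge\Psi'_{p^z}(\gamma_z)-Cs-o(1). \tag{7}$$

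**Second term of (6).** Let $\varepsilon(z)=\tilde V_T(p^z)-\Psi(p^z)$, which is $o(1)$ uniformly on bounded sets. Moving the shift onto $\chi$ gives
$$n\iint\chi(z)[\varepsilon(z+h)-\varepsilon(z)]\,k(dh)\,dz=\int\varepsilon(z)\;n\!\int[\chi(z-h)-\chi(z)]\,k(dh)\,dz=o(1). \tag{8}$$
The last step holds because $k$ is symmetric and $\chi$ is smooth, so the inner integral is $O(1/n)$.

**Conclusion.** By linearity,
$$\Psi'_{p^z}(\gamma_z)=n\int\big[\Psi'_{p^z}(p^{z+h}/p^z)-\Psi(p^z)\big]k(dh).$$
By (2), (7) and (8), $n$ times the right side of (6) is at least
$$\beta\int\chi(z)\;n\!\int D(\Phi_i(z+h),\Phi_iz)\,k(dh)\,dz-Cs-o(1).$$
Average over $x_i$ and use (3). The matrix $\beta n\int hh^Tk(dh)$ tends to $\mathbb E[YY^T;|Y|\le M]$, where $Y\sim\mathcal N(0,G^{-1})$. Now let $s\downarrow0$, then $M\to\infty$, then $\chi\uparrow w$. This proves (5). ∎

## B Proof of Lemmas and Propositions

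### B.1 Preliminary bounds and proof of Lemma 1

Let $p\in\mathcal P_B$. On the ball of radius $1/(1+|r|)$ around $r$, the function $\log p$ differs from $\log p(r)$ by at most $2B$. Comparing $p(r)$ with the mass of this ball gives the first bound below. The gradient condition gives the second:
$$p(r)\le Ce^{-|r|/(2B)},\qquad|\lambda_a(r)|\le B(1+2|r|)\Delta_a. \tag{9}$$
In particular, $\Psi$ is bounded on $\mathcal P_B$.

Within $T$ rounds, UCB pulls a suboptimal arm at most $3+16\ell/\Delta_a^2$ times in expectation [12, proof of Theorem 7.1]. Its regret is therefore at most
$$\bar R(r)=\sum_a\big[3\Delta_a+\min(16\ell/\Delta_a,\,T\Delta_a)\big].$$
Integrating against (9) gives
$$V_T(p)\le\langle\bar R,p\rangle=O(\ell^2),\qquad\int_{|r|>\rho}\bar R\,p=O(\ell^2e^{-\rho/(4B)}). \tag{10}$$

*Proof of Lemma 1.* Let $R$ be the regret function of the policy. Fix $r$ with $\Delta_a>0$ and $|r|\le\rho$. For $y\in[1/n_1,2/n_1]$, let $r'$ be $r$ with coordinate $a$ replaced by $r^*+y$.

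Consider the histories that make up $\mathcal A_a(t)$ for this $r$. On them,
$$\frac{d\mathbb P_{r'}}{d\mathbb P_r}\ge\exp\big\{-N_a(r^*+y-\bar X_a(N_a))^2/2\big\}\ge e^{-t/2-1},$$
and the regret under $r'$ is at least $T/(2n_1)$. Also $p(r)\le e^{C\rho^2}p(r')$. Hence
$$p(r)\,\mathbb P_r(\mathcal A_a(t))\le Cn_1T^{-1}e^{t/2+C\rho^2}p(r')R(r').$$
The vector $r'$ depends only on $(r_{-a},y)$, through an injective volume-preserving map. Average over $y$, integrate over $r$, and use (10). This proves the first claim.

By (9), the two best means are within $T^{-1/2}$ of each other with probability $O(T^{-1/2})$. Otherwise, pulling the best arm at most $n_1$ times costs at least $\sqrt T/2$. Markov's inequality and (10) prove the second claim. ∎

### B.2 Proof of Theorem 3

We construct an alignment period that does not depend on the prior. Unlike the fixed round robin in [17], it is adaptive and performs almost all of the necessary exploration. The prior then matters only through a few short tests at the end.

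In this subsection, $O^*$ hides powers of $\log\ell$. A quantity is *negligible* if it is $O(\ell^{-j})$ for every $j$. All estimates are uniform over $\mathcal P_B$. Put
$$\omega=\log^2\ell,\qquad u=\ell^{1/4},\qquad n_0=\lceil\ell^7\rceil,\qquad\Delta_0=\sqrt{\ell/n_0}\sim\ell^{-3}.$$

**Step 1: the alignment period.** In Stage 1, run the screening rule for $n_0$ passes. Let $m_a^0$ be the resulting counts, and let $b$ be the active arm with the largest sample mean.

- If $b$ is the only active arm, call the outcome *clear* and set $(\bar n,\bar z)=(n_1,\sqrt{2\ell-2u})$.
- Otherwise, call it *tied* and set $(\bar n,\bar z)=(n_0,6\sqrt\ell)$.

In Stage 2, pull $b$ until its count is $\bar n$. Then pull each $a\ne b$ until its count $n$ equals $\bar n$ or satisfies
$$z_n:=\sqrt n\,\big(\bar X_b(\bar n)-\bar X_a(n)\big)\ge\bar z .$$
Let $\mathcal F$ denote the resulting data and $m_a$ the final counts. Put $\hat r_a=\bar X_a(m_a)$, $\hat\Delta_a=\hat r_b-\hat r_a$ and $T'=T-\sum_am_a$.

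We define two data events, both of which require $|\hat r|\le\omega$ and $\min_am_a\ge\ell/\omega^3$. The event $\mathcal T$ also requires a tied outcome. The event $\mathcal C$ also requires a clear outcome with
$$\hat\Delta_a\ge\Delta_0/2,\qquad\ell-u\le m_a\hat\Delta_a^2/2\le\ell-u/2\qquad\text{for all }a\ne b.$$

Let $\mathcal E$ be the event that $|r|\le\omega/2$ and that, for all $a$ and $n\le n_1$,
$$|X_{a,n}-r_a|\le\sqrt\omega,\qquad|\bar X_a(n)-r_a|\le\sqrt{\omega/n}.$$
The probability $\mathbb P_r(\mathcal E^c)$ is negligible uniformly over $|r|\le\omega/2$. By (9) and (10), $\mathbb E[1+|r|+\bar R(r);\mathcal E^c]$ is negligible.

On $\mathcal E$, Stage 1 has the following properties:

- The best arm stays active, and $m_a^0\Delta_a^2\le1.1\ell$ for every $a$.
- A deactivated arm has $m_a^0\Delta_a^2\ge0.81\ell$. Hence $\Delta_a\ge0.9\Delta_0$ and $m_a^0\ge\ell/\omega^3$.
- An arm active at the end has $\Delta_a\le1.1\Delta_0$.

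Suppose $\mathcal E$ holds and the outcome is clear. Then $b$ is best and $|z_n-\sqrt n\Delta_a|\le2\sqrt\omega$. So $z_n$ starts Stage 2 below $\bar z$ and reaches it at some $m_a\le4n_0$. The overshoot is at most $2\omega/\sqrt{m_a}$, which gives $z_{m_a}^2\le\bar z^2+O^*(1)$. It follows that $\mathcal E\subset\mathcal C\cup\mathcal T$.

**Step 2: the alignment period is asymptotically free.** Let $p_{\mathcal F}$ be the posterior. We claim that
$$V_T(p)=\mathbb E\sum_a\Delta_am_a+\mathbb E\,V_{T'}(p_{\mathcal F})+O^*(\ell^{-2}). \tag{11}$$
The upper bound is immediate. For the lower bound, run an optimal policy on the same table, and write its counts as
$$N_a=m_a+(N_a-m_a)^+-(m_a-N_a)^+ .$$
An agent holding $\mathcal F$ can simulate this policy by reading stored samples first. It makes $(N_a-m_a)^+$ new pulls of arm $a$, and at least $T'$ new pulls in total. Therefore
$$\mathbb E\sum_a\Delta_a(N_a-m_a)^+\ge\mathbb E\,V_{T'}(p_{\mathcal F}).$$
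It remains to bound $\mathbb E\sum_a\Delta_a(m_a-N_a)^+$. The part outside $\mathcal E$ is negligible.

On $\mathcal E\cap\mathcal T$, Stage 2 pulls only deactivated arms. Such an arm $a$ has $r_b-r_a\ge\Delta_a/2$, so its pulls cost at most $C\ell/\Delta_a$, where $\Delta_a\ge0.9\Delta_0$. Moreover, the best arm and a third arm are within $1.1\Delta_0$ of each other. By (9), these pulls have expected cost $O^*(\ell\Delta_0)=O^*(\ell^{-2})$.

Any remaining contribution on $\mathcal E$ requires a suboptimal arm with either $N_a<m_a^0$, or a clear outcome and $m_a^0\le N_a<m_a$. Both cases imply $\mathcal A_a(2\ell-u)$. In the first case, use $m_a^0\Delta_a^2\le1.1\ell$. In the second, use $z_{N_a}<\bar z$ and $\sqrt{N_a}\,|\hat r_b-r^*|=O^*(1/\ell)$. By Lemma 1, this has probability at most $C\ell^{20}e^{-u/2+C\omega^2}$, which is negligible. This proves (11).

**Step 3: exceptional and tied data.** Data outside $\mathcal C\cup\mathcal T$ contribute at most $\mathbb E[\bar R;\mathcal E^c]$ to $\mathbb E\,V_{T'}(p_{\mathcal F})$. This is negligible.

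Now fix data in $\mathcal C\cup\mathcal T$. We have $p_{\mathcal F}\propto p\varphi$, where $\varphi$ is the density of $\bigotimes_a\mathcal N(\hat r_a,1/m_a)$. The gradient bound gives
$$\big|\log\big(p(\hat r+\xi)/p(\hat r)\big)\big|\le B(1+\omega+|\xi|)|\xi|.$$
Thus $\int p\varphi=(1+O^*(\ell^{-1/2}))\,p(\hat r)$, and $(1+|r|)p(r)/p(\hat r)$ has $L^5(\varphi)$ norm $O^*(1)$. Define the box $\mathcal B(t)=\{|r_a-\hat r_a|\le\sqrt{t/m_a}\text{ for all }a\}$. Hölder's inequality yields
$$\mathbb E[1+|r|;\ r\notin\mathcal B(t)\mid\mathcal F]=O^*(e^{-0.4t}). \tag{12}$$

On $\mathcal T$, let $S=\{a:m_a=n_0\}$, which contains $b$. Let $V^\circ$ be the optimal Bayes regret with horizon $T'$, arm set $S$ and prior $\varphi_S$. It does not depend on $p$.

On $\mathcal B(9\ell)$, the stopping condition of Stage 2 ensures that no arm outside $S$ is better than $b$. On that box we also have $p(r)=(1+O^*(\Delta_0))\,p(\hat r_S,r_{S^c})$. Up to such a factor, the posterior conditioned on the box is a product law. Its $S$-marginal is $\varphi_S$ conditioned on the corresponding box.

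Under this product law, a pull outside $S$ can be simulated privately and replaced by a pull of $b$, without increasing regret. By (12), conditioning on the boxes changes the optimal regrets by $O(1/T)$. Hence $V_{T'}(p_{\mathcal F})=(1+O^*(\Delta_0))V^\circ+O(1/T)$. Since $\mathbb E\,V_{T'}(p_{\mathcal F})=O(\ell^2)$, we obtain
$$\mathbb E[V_{T'}(p_{\mathcal F});\mathcal T]=\mathbb E[V^\circ;\mathcal T]+O^*(1/\ell). \tag{13}$$

**Step 4: a one-sided testing problem.** Let $0<\Delta\le2\omega$, $v\in[u/4,2u]$ and $\bar\tau=\lceil12u/\Delta^2\rceil$. Under $Q_s$, let $Y_1,Y_2,\dots$ be i.i.d. $\mathcal N(s,1)$, and write $Q_s[\cdot]$ for expectation. For a possibly randomized stopping time $\tau\ge0$, define
$$c_v(\tau)=\tfrac12\Delta^2Q_\Delta[\tau\wedge\bar\tau]+e^vQ_0(\tau<\bar\tau),\qquad J_\Delta(v)=\min_\tau c_v(\tau).$$
We prove two facts.

(a) Some $\tau$ attains $J_\Delta(v)$ up to a negligible error and has negligible $Q_s(\tau\ge\bar\tau)$ for all $s\ge0.9\Delta$.

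(b) We have $J_\Delta(v)=v+O^*(1)$. If $v'\in[u/4,2u]$ and $|v'-v|=O^*(1)$, then
$$J_\Delta(v')-J_\Delta(v)=v'-v+O^*(\ell^{-1/8}).$$

Let $Z_n=\Delta\sum_{j\le n}Y_j-n\Delta^2/2$. Since $e^{Z_n}$ is a $Q_0$-martingale, $Q_0(\sup_nZ_n\ge3u)\le e^{-3u}$.

For (a), modify a minimizer so that it also stops when $Z_n\ge3u$. Its cost rises by at most $e^{-u}$. For $s\ge0.9\Delta$, the variable $Z_{\bar\tau-1}$ has mean at least $4.5u$ and variance at most $12u$. This proves (a).

For (b), we first remove the truncation. Extend any rule on $\{\tau\ge\bar\tau\}$ by stopping at the first $n\ge\bar\tau$ with $Z_n\ge3u$. The untruncated cost of the extension exceeds $c_v(\tau)$ by at most
$$e^{-u}+\tfrac12\Delta^2\sum_{n\ge\bar\tau}e^{-n\Delta^2/32},$$
which is negligible. Conversely, truncation never raises the cost. Now use Wald's identity and $Q_0(\tau<\infty)=Q_\Delta[e^{-Z_\tau}]$. Up to a negligible error,
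$$J_\Delta(v)=v+1+g(v),\qquad g(v)=\inf_{Q_\Delta[\tau]<\infty}Q_\Delta[\psi(Z_\tau-v)]\ge0.$$

Lorden's inequality [13] bounds the mean overshoot of the walk over any nonnegative level by $Q_\Delta[Z_1^2]/Q_\Delta[Z_1]=2+\Delta^2/2=:\bar g$. Since $\psi(x)\le x$ for $x\ge0$, we get $g(x)\le\bar g$ for $x\ge0$. Stopping at once gives $g(x)\le|x|$ for $x<0$.

Let $k=\lfloor u/(8\Delta^2)\rfloor$. Waiting $k$ steps and then continuing nearly optimally shows that $g(v)\le Q_\Delta[g(v-Z_k)]$. Conversely, $\max_{j\le k}Z_j\le u/8$ outside an event of probability $e^{-u/64}$. In that case, stopping by time $k$ costs at least $\psi(-u/8)\ge\bar g$, and continuing costs at least $g(v-Z_k)$. Thus, up to a negligible error,
$$g(v)=Q_\Delta[(g\wedge\bar g)(v-Z_k)].$$
The laws of $v-Z_k$ and $v'-Z_k$ are within $O(|v-v'|/\sqrt u)$ in total variation. This proves (b).

**Step 5: clear data.** Fix data in $\mathcal C$. For $a\ne b$, define $U_a$ and $v_a$ by
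$$\frac2{\hat\Delta_a}e^{U_a}=\frac{T\sqrt{m_a/2\pi}\;e^{-m_a\hat\Delta_a^2/2}}{(m_a\hat\Delta_a)^2},\qquad v_a=U_a+\lambda_a(\hat r).$$
Both lie in $[u/4,2u]$, and $U_a$ does not depend on $p$. We claim that
$$V_{T'}(p_{\mathcal F})=\sum_{a\ne b}\frac2{\hat\Delta_a}\big[J_{\hat\Delta_a}(v_a)+O^*(\ell^{-1/8})\big]. \tag{14}$$

Fix $a$, and drop it from $m_a$, $\hat\Delta_a$ and $v_a$. Use Step 4 with $\Delta=\hat\Delta$, and denote its truncation time by $\bar\tau=\bar\tau_a$. The new observations $Y_j=\hat r_b-X_{a,m+j}$ have law $Q_s$ with $s=\hat r_b-r_a$. Put $\xi=r-\hat r$ and $y=r_a-r_b$, and define
$$\mathcal L_a(\tau,r)=\Delta_aQ_s[\tau\wedge\bar\tau]+Ty^+Q_s(\tau<\bar\tau).$$
Call $r_{-a}$ *central* if $|\xi_c|\le\sqrt{40u/m_c}$ for all arms $c\ne a$. In that case $b$ is the best arm other than $a$. For central $r_{-a}$, we integrate $\mathcal L_a$ over two windows of $r_a$.

*The window $I_1=\{|\xi_a|\le\sqrt{\omega/m}\}$.* Here $y<0$ and $p_{\mathcal F}=(1+O^*(\ell^{-3/8}))\varphi$. Both $\Delta_a$ and $s$ equal $\hat\Delta(1+O^*(\ell^{-1/2}))$. Over $\bar\tau$ steps, $Q_s$ and $Q_{\hat\Delta}$ are therefore within $O^*(\sqrt{u/\ell})$ in total variation. Since $u^{3/2}\ell^{-1/2}=\ell^{-1/8}$,
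$$\mathcal L_a=\frac2{\hat\Delta}\Big[\tfrac12\hat\Delta^2Q_{\hat\Delta}[\tau\wedge\bar\tau]+O^*(\ell^{-1/8})\Big].$$

*The window $I_2=\{0<y\le40u/(m\hat\Delta)\}$.* Here $\Delta_a=0$. Substituting $\xi_a=\hat\Delta+\xi_b+y$ gives, for every $r$,
$$Tp_{\mathcal F}(r)=(1+O^*(\ell^{-1/2}))\,\frac{2e^v}{\hat\Delta}\,\varphi_{-a}(r_{-a})\,(m\hat\Delta)^2e^{-m\hat\Delta y}\,e^{\Xi}, \tag{15}$$
where
$$\Xi=-m\hat\Delta\xi_b-\tfrac m2(\xi_b+y)^2+\log\frac{p(r)}{p(\hat r^a)}.$$
We have $m\hat\Delta=O(\ell^4)$ and $m_b=n_1$. On this window, it follows that $\Xi=O^*(\ell^{-3/8})$ and $|s|=O(u\hat\Delta/\ell)$. Comparing likelihoods on the event $|\sum_{j\le\bar\tau}Y_j|\le4\sqrt{u\bar\tau}$ gives
$$Q_s(\tau<\bar\tau)=(1+O(u^2/\ell))\,Q_0(\tau<\bar\tau)+O(e^{-4u}).$$
Finally, $y(m\hat\Delta)^2e^{-m\hat\Delta y}$ is a Gamma density with negligible mass outside $I_2$.

Combining the two windows, for every central $r_{-a}$ and every $\tau$,
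$$\int_{I_1\cup I_2}\mathcal L_a\,p_{\mathcal F}\,dr_a=(1+O^*(\ell^{-3/8}))\,\varphi_{-a}(r_{-a})\,\frac2{\hat\Delta}\big[c_v(\tau)+O^*(\ell^{-1/8})\big]. \tag{16}$$

*The remaining region.* All other $r$ contribute negligibly to $\int\mathcal L_a\,p_{\mathcal F}$. For the first term of $\mathcal L_a$, use (12) with $t=\omega$. For the second, use (15) and consider the product of $\varphi_{-a}$ and the Gamma law of $y$. The gradient bound and $m\ge2B$ give
$$\Xi\le m\hat\Delta|\xi_b|+O^*(1)\,(|\xi_{-a}|+y)+B|\xi_{-a}|^2.$$
Thus $e^{2\Xi}$ has bounded mean under this product law. The remaining region has probability $O(e^{-20u})$ under it. Cauchy–Schwarz and $e^v\le e^{2u}$ show that its contribution is negligible.

*Lower bound in (14).* Let any policy make $N_a$ further pulls of arm $a$. Its regret is at least
$$\sum_{a\ne b}\Big[\Delta_a(N_a\wedge\bar\tau_a)+\Big(T'-\sum_{c\ne b}\bar\tau_c\Big)\big(r_a-\max_{c\ne a}r_c\big)^+\,\mathbb I(N_a<\bar\tau_a)\Big].$$
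Indeed, the second term is nonzero for at most one $a$, and it charges only pulls that the first terms have not charged. Its first factor is $T-O(n_1)$.

Given $r_{-a}$, the count $N_a$ is a randomized stopping time of $(Y_j)$. The randomization includes the other arms' tables, and its law does not depend on $r_a$. Apply (16) with $c_v(N_a)\ge J_{\hat\Delta}(v)$, and integrate over central $r_{-a}$. Since $J_{\hat\Delta}(v)=O(u)$ and $u\ell^{-3/8}=\ell^{-1/8}$, the lower bound follows.

*Upper bound in (14).* For each $a\ne b$, run the rule from Step 4(a) for at most $\bar\tau_a$ pulls. If all tests stop before their limits, commit to $b$. Otherwise switch to UCB. Since $\Delta_b\le\sum_a(r_a-r_b)^+$, the regret outside the UCB phase is at most $\sum_a\int\mathcal L_a\,p_{\mathcal F}$. By (16), this is bounded as in (14).

By (12) and Step 4(a), UCB is used with negligible probability. On $\mathcal B(1.5\ell)$ we have $\Delta_a\ge\hat\Delta_a/10$ for all $a\ne b$, so $\bar R$ is polynomial in $\ell$ there. Outside this box, use $\bar R\le C\sqrt{T\ell}\,(1+|r|)$ and the factor $T^{-0.6}$ from (12). The UCB phase therefore has negligible cost, and (14) is proved.

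**Step 6: conclusion.** Define
$$\Lambda_T(r)=\mathbb E_r\Big[\sum_a\Delta_am_a+V^\circ\,\mathbb I(\mathcal T)+\mathbb I(\mathcal C)\sum_{a\ne b}\frac2{\hat\Delta_a}J_{\hat\Delta_a}(U_a)\Big].$$
This function is nonnegative and does not involve $p$. By (11), (13), (14) and Step 4(b),
$$V_T(p)-\langle\Lambda_T,p\rangle=\mathbb E\Big[\sum_{a\ne b}\frac2{\hat\Delta_a}\big(\lambda_a(\hat r)+O^*(\ell^{-1/8})\big);\,\mathcal C\Big]+O^*(1/\ell).$$
The part outside $\mathcal E$ is negligible. On $\mathcal C\cap\mathcal E$,
$$\hat\Delta_a=\Delta_a(1+O^*(\ell^{-1/2})),\qquad\lambda_a(\hat r)=\lambda_a(r)+O^*(\ell^{-1/2}).$$
By (9), $\mathbb E[1/\Delta_a;\Delta_a\ge0.9\Delta_0]=O^*(1)$ and $\mathbb P(\mathcal E\cap\mathcal T)=O(\Delta_0)$. Also by (9), the integrand $\lambda_a/\Delta_a$ is $O(1+|r|)$. The right side is therefore $\Psi(p)+O^*(\ell^{-1/8})$. ∎

### B.3 Proof of Lemma 2

Put $A=1+s\gamma(r)$ and $A'=1+s\gamma(r^a)$. The difference to be bounded equals
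$$\sum_a\int\frac2{\Delta_a}\big[A'-A-A\log(A'/A)\big]p .$$
The bracket lies between $0$ and $(A'-A)^2/A'$, which gives the first claim.

For (2), take $\gamma=p_\mu/p_\nu$ and $x=\Delta_a[\Sigma^{-1}(\nu-\mu)]_a$. The function $\lambda_a$ for $p_\nu$ exceeds that for $p_\mu$ by $x$, and $\gamma(r^a)=e^{-x}\gamma(r)$. Substitution gives (2). ∎

### B.4 Proof of Lemma 3

**Tail bound.** We first show that for every fixed $c$,
$$\langle R_\nu+\Lambda_T,\ p_\nu e^{c|r|}\rangle=O(\ell^2). \tag{17}$$
For $\Lambda_T$, apply Theorem 3 and (10) to the normalization of $p_\nu e^{c|r|}$.

For $R_\nu$, let $r\sim p_\nu$. After $t$ pulls with counts $\mathsf N=\mathrm{diag}(n_a)$, the posterior is $\mathcal N(\nu_t,S)$ with $S=(\Sigma^{-1}+\mathsf N)^{-1}$. Both $S$ and $S\mathsf N=I-S\Sigma^{-1}$ are bounded. Writing $\mathbf e_a$ for the coordinate vectors, we have
$$|S\mathbf e_a|\le\frac C{1+n_a},\qquad S\succeq C^{-1}(I+\mathsf N)^{-1},\qquad|\nu_t|\le C(1+|r|+\zeta).$$
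Here $\zeta=\max_a\sup_n|\bar X_a(n)-r_a|$ is independent of $r$ and has sub-Gaussian tails.

Let $\mathbf e=\mathbf e_{a'}-\mathbf e_a$ with $a'\ne a$, and put $y=\mathbf e^Tr$. The posterior regression coefficient of $r$ on $y$ is $S\mathbf e/(\mathbf e^TS\mathbf e)$, which is bounded by the display above. Writing $\mathbb E_t$ for posterior expectation, we get
$$\mathbb E_t[y^+e^{c|r|}]\le Ce^{C|\nu_t|}\,\mathbb E_t[y^+e^{Cy}].$$

The variable $y$ is Gaussian with bounded variance and some mean $\bar y$. For $\bar y\ge0$, Cauchy–Schwarz gives $\mathbb E_t[y^+e^{Cy}]/\mathbb E_t[y^+]\le C'e^{C\bar y}$. By monotone likelihood ratio, this ratio is increasing in $\bar y$, so it is at most $C'$ for $\bar y<0$. Summing over $a'$ gives
$$\mathbb E_t[\Delta_ae^{c|r|}]\le Ce^{C|\nu_t|}\,\mathbb E_t[\Delta_a].$$

Let $t_j$ be the first time that $|\nu_t|\ge j$. By optimality, the conditional regret of $\mathrm{Opt}(\nu)$ after $t_j$ is at most $\mathbb E_{t_j}\bar R(r)$. Therefore
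$$\langle R_\nu,p_\nu e^{c|r|}\rangle\le C\sum_{j\ge0}e^{Cj}\,\mathbb E[\bar R(r);\,t_j<T]\le C\,\mathbb E\big[\bar R(r)e^{C(|r|+\zeta)}\big]=O(\ell^2).$$
This proves (17).

**Perturbing the prior.** Let $\rho=(\log\ell)/(100c_0)$. Multiply $\gamma$ by a 1-Lipschitz cutoff that equals one on $|r|\le\rho-1$ and vanishes on $|r|\ge\rho$. The result $\gamma_1$ satisfies $|\gamma_1|+|\nabla\gamma_1|=O(\ell^{1/100})$.

For $s=\pm\ell^{-1/18}$, the function $p_\nu(1+s\gamma_1)$ is a bounded multiple of a density in a fixed class $\mathcal P_B$. We have
$$\langle R_\nu,p_\nu(1+s\gamma_1)\rangle\ge V_T(p_\nu(1+s\gamma_1)),$$
with equality at $s=0$. Theorem 3, homogeneity and Lemma 2 give
$$s\,\langle R_\nu-\Lambda_T,p_\nu\gamma_1\rangle\ge s\,\Psi'_{p_\nu}(\gamma_1)-O(s^2\ell^{1/50}+\ell^{-1/9}).$$
Using both signs of $s$ proves the lemma for $\gamma_1$.

The remainder satisfies $|\gamma-\gamma_1|\le C\ell^{-3}e^{301c_0|r|}$. By (17), it contributes $O(1/\ell)$ to the left side of the lemma. The integrand of $\Psi'_{p_\nu}(\gamma-\gamma_1)$ is at most $Ce^{C|r|}p_\nu$ in absolute value and vanishes for $|r|\le(\rho-1)/2$. So this term also tends to zero.

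Finally, take $\gamma=p_\mu/p_\nu$ and use Theorem 3 to obtain $D_T\to D$. ∎

### B.5 Proof of Lemma 4

The optimal policy may depend discontinuously on its prior, so we move the shift onto the smooth factors. Substituting $z=\theta+h$ gives
$$F_T(h)=\int w(z-h)\,\mathbb E_x\big\langle R_{\Phi z}-\Lambda_T,\ p_{\Phi(z-h)}\big\rangle\,dz-\int w(\theta)\,\mathbb E_x\tilde V_T(p_{\Phi\theta})\,d\theta .$$
Derivatives in $h$ act only on $w(z-h)$ and $p_{\Phi(z-h)}$. The bound (17) justifies differentiating under the integrals.

For $|h|\le1$, each derivative of $p_{\Phi(z-h)}$ of order at most two has the form $p_{\Phi z}\gamma$, with $\gamma$ as in Lemma 3. By that lemma and Theorem 3, $F_T$ converges in $C^2(\{|h|\le1\})$ to
$$F(h)=\int\mathbb E_xD(\Phi\theta,\Phi(\theta+h))\,w(\theta)\,d\theta.$$
Both $F_T$ and $F$ are nonnegative and vanish at zero. Their gradients therefore vanish at zero *exactly*. Taylor's theorem gives $|F_T(h)-F(h)|\le\epsilon_T|h|^2$ with $\epsilon_T\to0$. Equation (3) completes the proof. ∎

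### B.6 Proof of Lemma 5

Index the $n$ tasks by $j$, and fix an integer $k$. We first check that, conditionally on earlier tasks, every arm of task $j$ contributes at least $k$ samples with probability $1-o(1)$ as $T\to\infty$, uniformly.

For the screening rule, this holds because its thresholds in the first $k$ passes diverge. For $\mathrm{Opt}(\nu)$ under $p_\nu$, it follows from Lemma 1 with $t=\ell$ and $\rho=\log\ell$. It transfers to the true prior $p_\mu$ by Cauchy–Schwarz, because $\mu$ and $\nu$ are bounded.

Since $\Sigma^{-1}-W_j=\Sigma^{-1}(\Sigma^{-1}+\mathsf N_j)^{-1}\Sigma^{-1}$, we conclude that
$$0\preceq W_j\preceq\Sigma^{-1},\qquad\mathbb E\big[\|\Sigma^{-1}-W_j\|\mid\text{earlier tasks}\big]=o(1). \tag{18}$$

Put $s_j^\circ=\Phi_j^T\Sigma^{-1}\delta_j$ and $s_j=\Phi_j^TW_j(\bar X_j-\Phi_j\theta)$. Then $\hat\theta-\theta=P^{-1}(\sum_js_j-\theta)$. By Gaussian conjugacy, $s_j$ is the conditional mean of $s_j^\circ$ given earlier tasks and the data of task $j$. So $(s_j)$ and $(s_j-s_j^\circ)$ are martingale differences with bounded moments of all orders. Moreover, by (18),
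$$\mathbb E|s_j-s_j^\circ|^2=\mathbb E\,\mathrm{tr}\big[\Phi_j^T(\Sigma^{-1}-W_j)\Phi_j\big]=o(1).$$

The $s_j^\circ$ are i.i.d. with covariance $G$, and their law does not depend on $\theta$. Put $Y=\sqrt n(\hat\theta-\theta)$. Along any sequence with $|\theta|\le C_2$ and $\min(n,T)\to\infty$, we obtain
$$Y\Rightarrow\mathcal N(0,G^{-1}),\qquad P/n\to G\ \text{ in probability}. \tag{19}$$

For $T\ge T_0$, (18) and Azuma's inequality give $\mathbb P(P\not\succeq nG/4)\le Ce^{-cn}$. Since $P\succeq I$, all moments of $\|nP^{-1}\|$ are bounded. By Burkholder's inequality, so are all moments of $|Y|$.

Finally, $q_\theta(y)$ is the expectation of the $\mathcal N(Y,\eta^2nP^{-1})$ density at $y$. Because $P/n\preceq CI$, this density is a bounded continuous function of $(Y,P/n)$. Thus (19) proves (b). The density is also at most
$$C\,(1+|Y|+\|nP^{-1}\|)^{2d+8}\,(1+|y|)^{-d-4},$$
which proves (a). ∎

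### B.7 Proof of Proposition 1

Without metadata, the vectors $r_i$ are i.i.d. with density $\bar p=\mathbb E_xp_{\Phi\theta}$. Since $\Phi\theta$ is bounded, $\bar p$ lies in some class $\mathcal P_B$. The minimum in question is $V_T(\bar p)-\mathbb E_xV_T(p_{\Phi\theta})$. By Theorem 3, it converges to
$$\Psi(\bar p)-\mathbb E_x\Psi(p_{\Phi\theta})=\sum_a\mathbb E_\theta\Big[\frac2{\Delta_a}\log\frac{p_{\Phi\theta}(r)/\bar p(r)}{p_{\Phi\theta}(r^a)/\bar p(r^a)}\Big].$$
Conditioning on $r$ gives the stated divergence.

The density of $\mathbb P_{x\mid r^a}$ with respect to $\mathbb P_{x\mid r}$ is proportional to $\exp(\Delta_a[\Sigma^{-1}\Phi\theta]_a)$. Hence the sum vanishes only if $\Phi\theta$ is almost surely constant. ∎
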